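# A Newton projection method for random split feasibility problems with arbitrary convex sets: high accuracy in finite dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the split feasibility problem for arbitrary closed convex sets when the linear constraint is a uniformly random subspace of $\mathbb R^N$, with dimension and codimension proportional to $N$. We give a Newton projection method in which a Gaussian average replaces the generalized Jacobian. Its cost is measured by the number of linear systems solved, which are the only operations involving the subspace. Put $\Lambda=\log^2N\log(1/\varepsilon)$. For a consistent problem with error bound constant $\kappa\le cN/\Lambda$, the method reaches relative accuracy $\varepsilon$ with high probability after $O((1+\kappa^2\Lambda/N)\log N\log(1/\varepsilon))$ systems. This is polylogarithmic in $N/\varepsilon$ for $\kappa$ as large as $\sqrt N$. On regularized problems, the error obeys a global superlinear bound for a number of steps that grows as a power of $N$. The projections need not be semismooth. As an application, random homogeneous semidefinite feasibility is decided, with probability close to one, by $O(\log^5N)$ linear systems, even at the phase transition.

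**Keywords** Split feasibility problem · Projection operator · Averaged Jacobian · Newton projection method · Random subspace · Convergence rate

**Mathematics Subject Classification** 90C25 · 65K05 · 60D05

## 1 Introduction

Let $C\subset\mathbb R^n$ and $Q\subset\mathbb R^m$ be nonempty closed convex sets and let $A$ be an $m\times n$ matrix. The split feasibility problem (SFP) of Censor and Elfving [1] asks for $x\in C$ with $Ax\in Q$. Taking $\Omega=C\times Q$ and the graph of $A$ as $L$, it has the form
$$\text{find } y\in X^*:=\Omega\cap L. \tag{1.1}$$
Here $\Omega\subset\mathbb R^N$ is closed and convex, and $L$ is a subspace of dimension $n$ and codimension $m$.

The usual methods, such as Byrne's CQ algorithm [2], are of gradient type. Under the error bound
$$\operatorname{dist}(y,X^*)\le\kappa\operatorname{dist}(y,\Omega),\qquad y\in L, \tag{1.2}$$
gradient projection takes $O(\kappa^2\log(1/\varepsilon))$ iterations, and acceleration gives $O(\kappa\log(1/\varepsilon))$ [3].

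Qu, Wang and Xiu [4] sought a faster method by using generalized Jacobians of the projection. Their Newton projection method converges globally. It is superlinear near a regular solution, under assumptions that include convergence of the chosen Jacobians. Other superlinear results are also local, and rely on a large memory of cuts [5], on sharpness and semismoothness [6], or on smoothness and an error bound [7]. Global bounds for Newton steps come from path following [8, 9] and grow with the square root of a barrier parameter. For random data, state evolution [10–13] describes many iterations without smoothness. However, its error terms vanish only as $N\to\infty$, so it does not certify high accuracy in a given dimension.

Our purpose is to show that Newton steps give a global advantage for arbitrary convex sets, in finite dimension and to high accuracy. We assume throughout that $L$ is uniformly distributed, that it is independent of $\Omega$, and that $\min(m,n)\ge c_0N$ for a fixed $c_0>0$. This covers three random models of the SFP:

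- $C$ and $Q$ are arbitrary, and $A=G_2^{-1}G_1$ with $G_1,G_2$ independent standard Gaussian matrices. The graph of $A$ is then uniform.
- $A$ is an $N\times n$ Gaussian matrix, $C=\mathbb R^n$, and $Q$ is arbitrary. Take $\Omega=Q$ and $L=\operatorname{range}A$.
- $A$ is an $m\times N$ Gaussian matrix, $Q=\{0\}$, and $C$ is arbitrary. Take $\Omega=C$ and $L=\ker A$.

Theorem 3.8 gives the bound stated in the abstract. It allows $\log(1/\varepsilon)$ to be as large as a power of $N$. Theorem 4.2 treats strongly convex problems with condition number $\theta^{-2}$, including the regularized SFP. With high probability, the relative error after $k$ steps is at most
$$O(\theta^{-4})\,\bigl(O(\log(2/\theta))/k\bigr)^{k/2}$$
for $k$ up to order $(\theta^2N/\log N)^{1/7}$. Theorem 5.1 removes the assumption on $\kappa$ for $d\times d$ semidefinite feasibility. There the standard interior-point bound contains a factor $\sqrt d$, whereas ours is polylogarithmic.

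Several ingredients have precedents. Conditioning on the directions already revealed is Bolthausen's technique [10]. Our two scalar calibration equations are of the kind used in vector approximate message passing [12], and comparing solutions in a Hilbert space of random vectors is close to the lifting in [13]. The halving in Proposition 2.3 reflects the fact that Newton's method gains one bit per step on equations with nonnegative coefficients [14]. Lemma 3.3 is a Kac–Rice computation [15], and the outer loop is Spingarn's method of partial inverses [16]. The new point is that, after a Newton step, the problem can be reduced and recalibrated so that all statistical errors are relative to the *current* error. They therefore leave no floor on the accuracy.

Section 2 introduces the merit function and its averaged models. Section 3 gives the algorithms and their global convergence. Section 4 proves the superlinear bound, Section 5 treats semidefinite feasibility, and Section 6 concludes.

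## 2 A merit function and its averaged models

We write $|\cdot|$ for the Euclidean norm. For random vectors, $[X,X']=\mathbb E\langle X,X'\rangle$ and $\|X\|=[X,X]^{1/2}$. The letter $c$ denotes a small positive constant that may change from line to line. All constants depend only on $c_0$.

The merit function $f(y)=\frac12|y-P_\Omega y|^2$ is convex, and its gradient $I-P_\Omega$ is 1-Lipschitz. For $0<\theta\le1$, let $\mathcal F_\theta$ be the class of $\theta$-strongly convex functions with $\theta^{-1}$-Lipschitz gradient. The regularized function $f+\frac\lambda2|\cdot|^2$ is a multiple of a member of $\mathcal F_\theta$ with $\theta^2=\lambda/(1+\lambda)$. We assume that $\theta^2N$ exceeds a large constant.

Let $h\in\mathcal F_\theta$, $s=\nabla h(y)$ and $s_1=\nabla h(y_1)$. Strong convexity and co-coercivity give
$$\langle y-y_1,s-s_1\rangle\ge\theta\max\{|y-y_1|^2,|s-s_1|^2\}. \tag{2.1}$$
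Let $y^*$ minimize $h$ on $L$. Then $s^*=\nabla h(y^*)\in L^\perp$, and we call $z^*=y^*+s^*$ the *solution* for $h$.

Suppose that subspaces $U\subset L$ and $V\subset L^\perp$ are known. Put $E=(U+V)^\perp$ and define
$$h_E(y)=\min_{u\in U}h(y+u)\quad(y\in E),\qquad \hat y=\arg\min_Uh,\qquad \hat z=\hat y+P_V\nabla h(\hat y).$$

**Proposition 2.1** *The function $h_E$ belongs to $\mathcal F_\theta$ on $E$. The graph of $\nabla h_E$ consists of the pairs $(P_Ey,P_E\nabla h(y))$ with $y\perp V$ and $\nabla h(y)\perp U$. Moreover, $r=|\nabla h_E(0)|$ satisfies*
$$\tfrac\theta3|\hat z-z^*|\le r\le\tfrac2\theta\operatorname{dist}(z^*,U+V).$$

*Proof* The description of the graph is the optimality condition for the partial minimization. For two such pairs, projecting onto $E$ does not change the left side of (2.1). Hence $h_E\in\mathcal F_\theta$.

We have $\nabla h(\hat y)=P_V\nabla h(\hat y)+\nabla h_E(0)$, so
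$$\langle\hat y-y^*,\nabla h(\hat y)-s^*\rangle\le r|\hat y-y^*|.$$
By (2.1), both $|\hat y-y^*|$ and $|\nabla h(\hat y)-s^*|$ are at most $r/\theta$. This proves the first inequality. The second follows from $\nabla h_E(P_Ey^*)=P_Es^*$ and $P_Ey^*\perp P_Es^*$. □

When discussing a single reduced problem, we keep the letters $n$ and $m$ for the dimensions of $L\cap E$ and $L^\perp\cap E$. They will always be at least $c_0N/2$.

For $\sigma,\sigma'>0$ and $\tau=\sigma/\sigma'$, define $Y:E\to E$ by
$$\nabla h_E(\sigma Y(x))=\sigma'(x-Y(x)). \tag{2.2}$$
Thus $Y(x)=\operatorname{prox}_{\tau h_E}(\sigma x)/\sigma$. This map is 1-Lipschitz. Almost everywhere, its Jacobian is symmetric with spectrum in
$$I_\tau=\Bigl[\frac\theta{\theta+\tau},\frac1{1+\theta\tau}\Bigr].$$
Minimizing $h_E$ on $L\cap E$ is equivalent to solving the nonsmooth equation $P_Lz=Y(z)$. We shall replace $Y$ by an affine average.

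**Definition 2.2** Let $g$ be standard Gaussian in $E$. A *model* of $h_E$ is a tuple $(\sigma,\sigma',a,J)$, where $a\in E$ and $J$ is symmetric on $E$ with spectrum in $I_\tau$, such that
$$\bigl|\|Y(g)\|^2-m\bigr|,\quad\bigl|[Y(g),g]-m\bigr|,\quad|a-\mathbb EY(g)|,\quad\|J-\mathbb E\nabla Y(g)\|_F$$
are all at most 1. For a model we put
$$\omega=\max(\sigma,\sigma'),\qquad D=|a|^2,\qquad T=\operatorname{tr}(J-J^2).$$

**Proposition 2.3** *If $r>0$, a model exists. Every model has the following properties.*

(i) *The spectrum of $J$ lies in $[1/N,1-1/N]$.*

(ii) *$T/2-O(\sqrt N)\le D\le T+O(\sqrt N)$, and $\min(D,T)\ge c\theta N\max(\tau,1/\tau)$.*

(iii) *$c\theta r\le\omega\sqrt N\le r/(c\theta)$.*

(iv) *If $\alpha^2+\beta^2=1$ and $g_0$ is an independent copy of $g$, then*
$$\mathbb E_{g_0}\bigl|\mathbb E_gY(\alpha g_0+\beta g)\bigr|^2\le\alpha^2m+\beta^2\bigl(D-\alpha^2(T-D)\bigr)+O(\sqrt N).$$

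*Proof* Write $Y$ for $Y(g)$. Gaussian integration by parts gives $[Y,g]=\mathbb E\operatorname{tr}\nabla Y$. So $[Y,g]-m$ is positive for small $\tau$ and negative for large $\tau$, uniformly in $\sigma$. Fix such an interval of values of $\tau$.

As $\sigma\to0$ we have $|Y(0)|\to\infty$, because $r>0$. Hence $[Y,g-Y]<0$ for small $\sigma$. On the other hand, (2.1) and (2.2) give
$$[Y,g-Y]\ge\tau\theta\|Y\|^2-\tau r\|Y\|/\sigma,$$
and $\|Y\|\ge\|\mathbb E\nabla Y\|_F$ is bounded below. Hence $[Y,g-Y]>0$ for large $\sigma$. The Poincaré–Miranda theorem gives parameters with $\|Y\|^2=[Y,g]=m$, so a model exists.

For any model, $\mathbb E\operatorname{tr}\nabla Y=m+O(1)$ forces $\theta\tau=O(1)$ and $\theta/\tau=O(1)$. Therefore $I-J\succeq c\theta\tau I$ and $J\succeq c(\theta/\tau)I$. Both bounds are at least $c\theta^2I$, which proves (i). Since $\operatorname{tr}J=m+O(\sqrt N)$, they also give the lower bound on $T$.

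Let $b_j$ be the squared norm of the degree $j$ component in the Hermite expansion of $Y$. Then
$$b_0=D+O(\sqrt N),\qquad b_1=m-T+O(\sqrt N),\qquad\sum_{j\ge2}b_j=T-D+O(\sqrt N).$$
Because $0\preceq\nabla Y\preceq I$,
$$b_1+2\sum_{j\ge2}b_j\le\sum_jjb_j=\mathbb E\|\nabla Y\|_F^2\le\mathbb E\operatorname{tr}\nabla Y\le m+1.$$
These relations prove (ii). The left side of (iv) equals $\sum_jb_j\alpha^{2j}$, which is at most $b_0+\alpha^2b_1+\alpha^4\sum_{j\ge2}b_j$. This proves (iv).

Finally, put $y=\sigma Y$ and $s=\sigma'(g-Y)=\nabla h_E(y)$. Then $r\le\|s\|+\|y\|/\theta=O(\omega\sqrt N/\theta)$. Applying (2.1) to $(y,s)$ and $(0,\nabla h_E(0))$ gives
$$c\theta N\omega^2\le2\omega^2+O(r\omega\sqrt N)+\theta r^2.$$
As $\theta N$ is large, (iii) follows. □

## 3 Algorithms and their global convergence

We first state the method for a function $h\in\mathcal F_\theta$.

**Algorithm 3.1**

Step 0. Choose $\eta\in(0,1/20]$. Set $U=V=\{0\}$ and $k=0$.

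Step 1. Put $E=(U+V)^\perp$ and $z^k=\hat z$. If $\nabla h_E(0)=0$, stop, since $z^k=z^*$.

Step 2. Choose a model $(\sigma,\sigma',a,J)$ of $h_E$, and a vector $b\in E$ with $b\perp a$ and $|b|^2=\eta|a|^2$.

Step 3. Solve the Newton system
$$(P_L-J)z=a+b,\qquad z\in E. \tag{3.1}$$

Step 4. Enlarge $U$ by $P_Lz=Jz+a+b$ and $V$ by $z-P_Lz$. Increase $k$ by one and return to Step 1.

The algorithm may be called again with a new function in $\mathcal F_\theta$. A later call keeps the spaces $U$ and $V$. All choices, including the new function, must be measurable functions of the earlier solutions of (3.1) and of randomness independent of $L$.

**Remark 3.2** Only Step 3 uses $L$. After $k$ systems, Step 1 is a minimization in $k$ variables. One evaluation of $Y$ amounts to solving $2k$ scalar equations involving the proximal map of $h$. For the functions used in Algorithm 3.7, that map is given by one projection onto $\Omega$. The tolerances in Definition 2.2 leave room to estimate the averages by sampling, using $\mathbb E\nabla Y=\mathbb E[(Y(g)-Y(0))g^T]$. We count only the systems (3.1). The vector $b$ prevents a single step from reducing the scale below the size of the statistical errors.

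Let $K$ bound the total number of systems over all calls. We assume
$$K\log N\le c\,\eta^6\theta^2N. \tag{3.2}$$
With a large constant $c_1$, put
$$q=c_1K\log N,\qquad\delta=\sqrt{qN},\qquad\chi=\delta/(\theta N).$$
Taking $c$ small in (3.2) makes $\chi/\eta^3$ as small as we wish. It also ensures that $N$ is large, $q\le N$ and $K\le c_0N/2$.

The first lemma describes the law of a Newton step. In it, $L$ stands for $L\cap E$. Call a positive continuous function $F$ on the Grassmannian *$\Theta$-flat* if $F(\Gamma L)\le\Theta F(L)$ for every orthogonal $\Gamma$ with $\operatorname{rank}(\Gamma-I)\le4$. Let $\pi$ be the uniform law on the sphere of radius $\sqrt{m+n}$ in $E$. For a subset $B$ of this sphere, $B^+$ denotes its 1-neighbourhood.

**Lemma 3.3** *Let $J$ be a fixed symmetric map with spectrum in $[1/N,1-1/N]$, let $\bar a$ be a fixed unit vector, and let $L$ have a $\Theta$-flat density $F$. Put*
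$$z=(P_L-J)^{-1}\bar a,\quad y=P_Lz,\quad s=z-y,\quad u=\frac y{|y|},\quad v=\frac s{|s|},\quad\xi=\sqrt m\,u+\sqrt n\,v.$$
*These are defined almost surely, $|z|\le N$, and the following hold.*

(i) *Given $(y,s)$, the subspace $L\cap u^\perp$ of $E'=E\cap\{u,v\}^\perp$ has a $(1+N)^8\Theta$-flat density.*

(ii) *For every Borel set $B$,*
$$\mathbb P\bigl(\xi\in B\text{ or }\min(|y|,|s|)<N^{-2}\bigr)\le\Theta N^{O(1)}\bigl(\pi(B^+)+e^{-N}\bigr).$$

*Proof* The map $2P_L-I$ is orthogonal and $\|2J-I\|_{\rm op}\le1-2/N$. Hence $\|(P_L-J)^{-1}\|_{\rm op}\le N$. For $\Gamma$ as above, $P_{\Gamma L}-P_L$ has rank at most 8 and norm at most 1. So $H(L)=|\det(P_L-J)|$ is $(1+N)^8$-flat.

The system reads $(I-J)y-Js=\bar a$, which implies
$$N|y|\ge|P_LJ^{-1}\bar a|,\qquad N|s|\ge|P_{L^\perp}(I-J)^{-1}\bar a|.$$
Thus $y,s\ne0$ almost surely. For uniform $L$ and a fixed unit vector $x$, the variable $|P_Lx|^2$ has the Beta$(n/2,m/2)$ law. It follows that, for uniform $L$,
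$$\mathbb P\bigl(\min(|y|,|s|)<N^{-2}\bigr)\le2e^{-N}. \tag{3.3}$$

(i) Let $\mu$ be the uniform law of $L$, and let $S_j$ be the area of the unit sphere in $\mathbb R^j$. The measure $\mu(dL)\,dz$ is rotation invariant. Under it, the radii $(t,t')=(|y|,|s|)$ have density $S_nS_mt^{n-1}t'^{\,m-1}$, and $(u,v)$ is a uniform orthonormal pair. Given these, $L$ is uniform on the *fibre* $\{L:u\in L,\ v\perp L\}$.

Suppose first that $F=1$ and that the right side of the system is random, independent of $L$, with density $p$. Then $(L,z)$ has density
$$H(L)\,p\bigl((I-J)y-Js\bigr) \tag{3.4}$$
with respect to $\mu(dL)\,dz$. So the law of $L$ given $(y,s)$ has density proportional to $H$ on the fibre. This kernel does not depend on $p$, and it is weakly continuous where $y,s\ne0$. Letting $p$ concentrate at $\bar a$ gives the same kernel for the fixed right side. For general $F$, Bayes' rule gives a density proportional to $FH$ on the fibre. This proves (i).

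(ii) Any two fibres are related by an orthogonal $\Gamma$ with $\operatorname{rank}(\Gamma-I)\le4$. Thus any two values of $\mathbb E_\mu[F\mid y,s]$ differ by a factor of at most $\Theta(1+N)^{16}$. Its mean is 1, so it is bounded by this factor. We may therefore assume $F=1$.

Take for $p$ the Gaussian density with mean $\bar a$ and covariance $N^{-12}I$. Except with probability $e^{-N}$, this perturbation moves $z$ by at most $N^{-4}$. Outside the event in (3.3), it then moves $\xi$ by at most 1. It suffices to bound the probability $P^+$ that, in the perturbed system, $\xi\in B^+$ and $t,t'\in[N^{-2}/2,2N]$.

Put $\rho=t/\sqrt m$, $\rho'=t'/\sqrt n$ and $M=\rho(I-J)+\rho'J$. Then
$$(I-J)y-Js=M\sqrt m\,u-\rho'J\xi. \tag{3.5}$$
Every fibre average of $H$ is at most $(1+N)^8\bar H$, where $\bar H=\int H\,d\mu$. Hence (3.4) gives
$$P^+\le(1+N)^8\bar HS_nS_m\iint t^{n-1}t'^{\,m-1}\,\mathbb E\bigl[1_{B^+}(\xi)\,p(M\sqrt m\,u-\rho'J\xi)\bigr]\,dt\,dt',$$
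where the expectation is over a uniform pair $(u,v)$.

Let $\nu=m+n$. In this expectation $\xi$ has law $\pi$. Given $\xi$, the point $\sqrt m\,u$ is uniform on a sphere of dimension $\nu-2$ and radius $(mn/\nu)^{1/2}$. Add to it a vector $e$ that is uniform in the normal disc of radius $N^{-9}$. The sum has Lebesgue density at most $N^{O(1)}/(S_{\nu-1}(mn/\nu)^{\nu/2})$.

Let $\tilde p$ be $p$ with its covariance multiplied by $1+1/N$. Since $|Me|\le2N^{-8}$, we have $p(x)\le2\tilde p(x+Me)$ for all $x$. Therefore
$$\mathbb E\bigl[p(M\sqrt m\,u-\rho'J\xi)\mid\xi\bigr]\le\frac{N^{O(1)}}{S_{\nu-1}(mn/\nu)^{\nu/2}\det M}.$$

Let $\lambda_i$ be the eigenvalues of $J$. We have $H(L)=\det J\cdot\det(P_L(J^{-1}-I)|_L)$. By the Cauchy–Binet formula and symmetry,
$$\binom\nu n\bar H=\sum_{|\mathcal I|=n}\prod_{i\in\mathcal I}(1-\lambda_i)\prod_{i\notin\mathcal I}\lambda_i\le\frac{\det M}{\rho^n\rho'^{\,m}}.$$
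Combining these estimates yields
$$P^+\le N^{O(1)}\pi(B^+)\,\frac{S_nS_m\,m^{n/2}n^{m/2}}{\binom\nu nS_{\nu-1}(mn/\nu)^{\nu/2}}\iint\frac{dt\,dt'}{tt'}.$$
By Stirling's formula, the numerator and denominator of the fraction both equal $(2\pi e)^{\nu/2}(m/n)^{(n-m)/2}$ up to factors $N^{O(1)}$. The integral is $O(\log^2N)$. This proves (ii). □

We apply the lemma conditionally on the past, with $\bar a=(a+b)/|a+b|$. By induction, it applies at each of the $K$ steps with $\Theta\le(1+N)^{8K}$. The next lemma shows that the step reveals a definite part of the Gaussian vector used in the model.

**Lemma 3.4** *At each step, with conditional probability at least $1-N^{-3}$, there are $\alpha,\beta>0$ with $\alpha^2+\beta^2=1$ and*
$$\alpha^2=\frac D{(1+\eta)T}+O(\chi),\qquad\frac\eta2\le\beta^2\le0.55, \tag{3.6}$$
*for which the following holds. Regard $\xi,u,v$ as fixed, and put*
$$X=Y(\alpha\xi+\beta g)-\alpha\sqrt m\,u,\qquad w=\mathbb E_gX.$$
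*Then*
$$\|X\|^2=\beta^2m+O(\delta),\quad[X,g]=\beta m+O(\delta),\quad\|\langle X,u\rangle\|+\|\langle X,v\rangle\|=O(\sqrt q), \tag{3.7}$$
$$|w|^2\le\beta^2\bigl(D-\alpha^2(T-D)\bigr)+O(\delta). \tag{3.8}$$

*Proof* For parameters $\rho,\rho'\in[N^{-3},N]$, with $M$ as above, put
$$\tilde a=M^{-1}\bar a,\qquad\tilde J=\rho'M^{-1}J,\qquad\tilde Y(x)=\tilde a+\tilde Jx.$$
Note that $0\preceq\tilde J\preceq I$. For $\alpha\in[0,1]$, consider the five maps that send $x\in E$ to
$$x,\qquad g,\qquad\tilde Y(x),\qquad Y(\alpha x+\beta g),\qquad\mathbb E_gY(\alpha x+\beta g).$$
Each is 1-Lipschitz into the $L^2$ space of $g$. So the norm of the sum or difference of any two is a 2-Lipschitz function of $x$.

Couple $x\sim\pi$ with a standard Gaussian $g_0$ by $x=\sqrt{m+n}\,g_0/|g_0|$. By Gaussian concentration, outside a set of $\pi$-measure $O(e^{-q})$, each such norm is within $O(\sqrt q)$ of its root mean square at $x=g_0$. These quantities are $N^{O(1)}$-Lipschitz in $(\rho,\rho',\arccos\alpha)$. A net argument makes the estimates uniform in the parameters, outside a set $B$ with $\pi(B^+)\le N^{O(1)}e^{-q}$.

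If $c_1$ is large, Lemma 3.3 shows that, with probability at least $1-N^{-3}$, we have $\xi\notin B$ and the actual $\rho,\rho'$ lie in the stated range. Fix these actual values. By (3.5), $\tilde Y(\xi)=\sqrt m\,u$, so all five maps have norm $O(\sqrt N)$ at $\xi$. By polarization, *every inner product between two of them at $x=\xi$ is within $O(\delta)$ of its mean at $x=g_0$*, for every $\alpha$.

Since $|\tilde Y(\xi)|^2=\langle\tilde Y(\xi),\xi\rangle=m$, we obtain
$$\operatorname{tr}\tilde J=m+O(\delta),\qquad|\tilde a|^2+\operatorname{tr}\tilde J^2=m+O(\delta).$$
The matrix $\tilde J-J=(\rho'-\rho)M^{-1}J(I-J)$ is semidefinite and has trace $O(\delta)$. Its nuclear norm is therefore $O(\delta)$. That norm is at least $T|\rho-\rho'|/\max(\rho,\rho')$, and $\delta/T=O(\chi)$. Consequently
$$\rho'/\rho=1+O(\chi),\qquad|\tilde a|^2=T+O(\delta),\qquad m-\operatorname{tr}J\tilde J=T+O(\delta).$$
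In particular, $\tilde a/|\tilde a|=\bar a+O(\chi)$. Now choose
$$\alpha=\frac{\langle a,\tilde a\rangle}{m-\operatorname{tr}J\tilde J}.$$
Since $\langle a,\bar a\rangle=\sqrt{D/(1+\eta)}$, the first part of (3.6) holds. The bounds on $\beta^2=1-\alpha^2$ follow from Proposition 2.3(ii).

Write $Y$ for $Y(\alpha\xi+\beta g)$. Computing the means at $x=g_0$ by Gaussian integration by parts gives, each up to $O(\delta)$,
$$\|Y\|^2=m,\qquad[Y,g]=\beta m,\qquad[Y,\xi]=\alpha m,$$
$$[Y,\sqrt m\,u]=\langle a,\tilde a\rangle+\alpha\operatorname{tr}J\tilde J=\alpha m.$$
These imply the first two estimates in (3.7). They also show that $\langle X,u\rangle$ and $\langle X,v\rangle$ have means $O(\sqrt q)$. Their variances are at most 1 by the Gaussian Poincaré inequality, which gives the third estimate. Finally, $|w|^2=|\mathbb E_gY|^2-\alpha^2m+O(\delta)$, so (3.8) follows from Proposition 2.3(iv). □

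We can now compare successive models.

**Lemma 3.5** *On the event of Lemma 3.4, every model $(\sigma_1,\sigma_1',a_1,J_1)$ of $h_{E'}$ satisfies*
$$\omega_1\le(1+\eta)\beta\omega,\qquad|a_1|\le|w|/\beta+\tfrac\eta{10}\sqrt D.$$

*Proof* By (2.2), the random pair
$$y=\sigma(\alpha\sqrt m\,u+X),\qquad s=\sigma'(\alpha\sqrt n\,v+\beta g-X)$$
lies on the graph of $\nabla h_E$. Put $g'=P_{E'}g$, and let $Y_1$ be the value at $g'$ of the map (2.2) for the new model. By Proposition 2.1, there is a pair $(y_1,s_1)$ on the graph of $\nabla h_E$ with
$$y_1\perp v,\qquad s_1\perp u,\qquad P_{E'}y_1=\sigma_1Y_1,\qquad P_{E'}s_1=\sigma_1'(g'-Y_1).$$

Set $Z=P_{E'}X/\beta$, $\Delta=\|Z-Y_1\|$ and $\delta_1=\delta/\eta$. By (3.7) and Definition 2.2, the four numbers $\|Z\|^2$, $[Z,g']$, $\|Y_1\|^2$ and $[Y_1,g']$ all equal $m+O(\delta_1)$. Hence $[Z,g'-Z]$ and $[Y_1,g'-Y_1]$ are $O(\delta_1)$, while $[Z,g'-Y_1]$ and $[Y_1,g'-Z]$ equal $\Delta^2/2+O(\delta_1)$.

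Put $d=|\sigma_1-\beta\sigma|+|\sigma_1'-\beta\sigma'|$. The components in $E'$ contribute
$$-\tfrac12\beta(\sigma\sigma_1'+\sigma_1\sigma')\Delta^2+O(\delta_1)(\beta\omega+d)^2$$
to $[y-y_1,s-s_1]$. The components along $u$ and $v$ contribute
$$\mathbb E\bigl(\langle y-y_1,u\rangle\langle s,u\rangle+\langle y,v\rangle\langle s-s_1,v\rangle\bigr).$$
By (3.7) and Young's inequality, this is at most
$$\tfrac\theta4\bigl(\|y-y_1\|^2+\|s-s_1\|^2\bigr)+O(q\omega^2/\theta).$$
Here $q/\theta=\chi\delta=O(\delta_1\beta^2)$. Comparing the norms of the components in $E'$ also gives
$$\|y-y_1\|^2+\|s-s_1\|^2\ge cNd^2-O(\delta_1^2/N)(\beta\omega+d)^2.$$
Since $\delta_1\le N$, inequality (2.1) now yields
$$c\theta Nd^2+\tfrac12\beta(\sigma\sigma_1'+\sigma_1\sigma')\Delta^2\le O(\delta_1)(\beta\omega+d)^2. \tag{3.9}$$

The ratio $\delta_1/(\theta N)=\chi/\eta$ is a small multiple of $\eta^2$. Thus (3.9) gives $d\le\eta\beta\omega$, which proves the first assertion. It also gives $\sigma\sigma_1'+\sigma_1\sigma'\ge\beta\sigma\sigma'/2$. Using (3.9) again, together with Proposition 2.3(ii),
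$$\Delta^2=O\bigl(\delta_1\max(\tau,1/\tau)\bigr)=O(\chi D/\eta).$$
Also $1\le\delta=O(\chi D)$. The second assertion follows from $|a_1|\le|\mathbb EZ|+\Delta+1$. □

**Theorem 3.6** *Assume (3.2). With probability at least $1-N^{-2}$, every call of Algorithm 3.1 satisfies*
$$|z^k-z^*|\le O(\theta^{-4})\,(2/3)^{k/2}\operatorname{dist}(z^*,U+V),$$
*as long as at most $K$ systems have been solved in total. Here $U$ and $V$ are the spaces at the start of the call.*

*Proof* The event of Lemma 3.4 holds at all $K\le N$ steps with probability at least $1-N^{-2}$. Suppose the call has not stopped. Propositions 2.1 and 2.3(iii) and Lemma 3.5 give
$$|z^k-z^*|\le O(\theta^{-4})\operatorname{dist}(z^*,U+V)\prod_{j<k}(1+\eta)\beta_j. \tag{3.10}$$
By (3.6), $(1+\eta)^2\beta_j^2\le2/3$. □

We turn to the unregularized problem (1.1). Let $\theta\le1/2$. For $z_c=y_c+s_c$ with $y_c\in L$ and $s_c\in L^\perp$, define
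$$h_c(y)=\frac\theta2|y-y_c|^2+\frac{f\bigl((1-\theta^2)y+\theta s_c+\theta^2y_c\bigr)}{\theta(1-\theta^2)}.$$
Then $h_c\in\mathcal F_\theta$. Let $\mathcal R(z_c)=y+s$ be its solution. Writing out $s=\nabla h_c(y)$ shows that
$$y-\theta(s-s_c)\in\Omega, \tag{3.11}$$
and that $s-\theta(y-y_c)$ is normal to $\Omega$ at this point. Monotonicity of the normal cone and the orthogonality of $L$ and $L^\perp$ imply that $\mathcal R$ is firmly nonexpansive. It fixes every point of $X^*$.

**Algorithm 3.7**

Step 0. Choose $\kappa\ge1$ and $\varepsilon\in(0,1/2]$. With large constants $c_2,c_3$, put
$$\Lambda=\log^2N\log(1/\varepsilon),\qquad\theta=c_2\bigl(\sqrt{\Lambda/N}+\kappa\Lambda/N\bigr),\qquad\ell=\lceil4\kappa\theta\rceil.$$
Set $\eta=1/20$ and $x=0$.

Step 1. Put $z_0=x$. For $j=1,\dots,\ell$, let $z_j=y_j+s_j$ be the output of $\lceil c_3\log N\rceil$ steps of Algorithm 3.1, applied to $h_c$ with $z_c=z_{j-1}$.

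Step 2. Replace $x$ by $\ell^{-1}\sum_{j=1}^\ell y_j$. Stop after $\lceil\log_2(1/\varepsilon)\rceil$ cycles. Otherwise return to Step 1.

**Theorem 3.8** *Suppose $\kappa\Lambda\le cN$. Then Algorithm 3.7 solves*
$$O\bigl((1+\kappa^2\Lambda/N)\log N\log(1/\varepsilon)\bigr)$$
*linear systems, and the following holds with probability at least $1-N^{-2}$. If $X^*\ne\emptyset$, $R=\operatorname{dist}(0,X^*)$, and (1.2) holds for $|y|\le6R$, then the output satisfies $\operatorname{dist}(x,X^*)\le\varepsilon R$.*

*Proof* The number of systems is $K=O((1+\kappa\theta)\log N\log(1/\varepsilon))$, which has the stated order. We have $\theta^2N\ge c_2^2\Lambda$ and $\theta^2N\ge c_2\kappa\theta\Lambda$. So (3.2) holds if $c_2$ is large compared with $c_3$. The hypothesis gives $\theta\le1/2$ and $\kappa,\ell\le N$.

Each $z_{j-1}$ lies in the current space $U+V$. For large $c_3$, Theorem 3.6 therefore gives, in all cycles,
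$$|z_j-\mathcal R(z_{j-1})|\le N^{-4}|\mathcal R(z_{j-1})-z_{j-1}|.$$

Consider a cycle starting from $x$. Put $x^*=P_{X^*}x$ and $d=|x-x^*|$. Firm nonexpansiveness gives
$$|z_j-x^*|\le(1+N^{-4})^jd\le2d,\qquad|z_j-\mathcal R^j(x)|\le2\ell N^{-4}d.$$
The component of $\mathcal R^\ell(x)$ in $L^\perp$ has norm at most $d$. Average (3.11) over the exact iterates $\mathcal R^j(x)$. The terms in $L^\perp$ telescope, so the mean of the components in $L$ is within $\theta d/\ell$ of $\Omega$. The next point $x_+$ thus satisfies
$$\operatorname{dist}(x_+,\Omega)\le\frac{\theta d}\ell+2\ell N^{-4}d\le\frac d{2\kappa},\qquad|x_+-x|\le3d.$$
By induction, all these points have norm at most $6R$, and (1.2) shows that each cycle halves $d$. □

## 4 Convergence rate analysis

Theorem 3.6 used only the bound $\beta^2\le0.55$. In fact, a slow step forces $D$ to decrease, and $D$ cannot fall below $c\theta N$. This takes the place of semismoothness.

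**Lemma 4.1** *On the event of Lemma 3.4, the next model satisfies*
$$D_1\le(1+3\eta-\beta^2/3)D.$$

*Proof* By (3.6), $1-D/T\ge\beta^2-2\eta$. Together with $T-D\ge-O(\sqrt N)$, this gives
$$T-D\ge(\beta^2-2\eta)D-O(\sqrt N).$$
Since $1/3\le\alpha^2\le1$, inequality (3.8) implies
$$|w|^2/\beta^2\le\bigl(1+2\eta-\beta^2/3+O(\chi/\eta)\bigr)D.$$
Insert this in the second bound of Lemma 3.5 and square. □

**Theorem 4.2** *Let $h\in\mathcal F_\theta$ be independent of $L$, and let $K\ge20$ satisfy $K^7\log N\le c\theta^2N$. Run Algorithm 3.1 with $\eta=1/K$. With probability at least $1-N^{-2}$,*
$$|z^k-z^*|\le O(\theta^{-4})\left(\frac{\log(2/\theta)}{ck}\right)^{k/2}|z^*|\qquad(1\le k\le K).$$

*Proof* Condition (3.2) holds. We work on the event used in Theorem 3.6 and may assume that the algorithm has not stopped. We have $D_0=O(N)$ and $D_k\ge c\theta N$. Taking logarithms in Lemma 4.1 and summing gives
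$$\sum_{j<k}\beta_j^2\le3\log(D_0/D_k)+9k\eta=O(\log(2/\theta)).$$
By the arithmetic–geometric mean inequality,
$$\prod_{j<k}\beta_j^2\le\left(\frac{\log(2/\theta)}{ck}\right)^k.$$
Since $(1+\eta)^k\le e$, the result follows from (3.10). □

**Remark 4.3** The theorem applies to the regularized merit function of every closed convex set. For fixed $\theta$, and within the stated range of $k$, accuracy $\varepsilon$ costs $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ systems, uniformly in the set and the dimension. No analogue of assumptions (A1)–(A4) of [4] is needed, and no starting point near the solution is required.

## 5 An application to semidefinite feasibility

Identify the symmetric $d\times d$ matrices with $\mathbb R^N$, where $N=d(d+1)/2$. Let $\mathcal K$ be the positive semidefinite cone. We wish to decide whether $L$ contains a positive definite matrix. A positive definite matrix in $L^\perp$ certifies that it does not. The phase transition occurs at $n=N/2$.

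We use three published facts. For a closed convex cone $\mathcal C$, let $W_{\mathcal C}$ be the integer random variable whose law is given by the conic intrinsic volumes of $\mathcal C$.

(F1) If $\mathcal C$ is not a subspace, a uniform subspace of codimension $j$ meets it nontrivially with probability between $\mathbb P(W_{\mathcal C}\ge j+1)$ and $\mathbb P(W_{\mathcal C}\ge j)$ [17].

(F2) We have $\mathbb EW_{\mathcal C}=\mathbb E|P_{\mathcal C}g|^2$ and $\operatorname{Var}W_{\mathcal C}=\operatorname{Var}|P_{\mathcal C}g|^2-2\mathbb EW_{\mathcal C}$. For $\mathcal K$, the mean is $N/2$ and the ratio of variance to mean tends to $16/\pi^2-1$ [18].

(F3) Along a sequence of cones with $\mathbb EW_{\mathcal C}\to\infty$ and $\liminf\operatorname{Var}W_{\mathcal C}/\mathbb EW_{\mathcal C}>0$, the standardized variable $W_{\mathcal C}$ is asymptotically normal [19].

**Theorem 5.1** *Fix $\gamma\in(0,c)$ and let $c_0N\le n\le(1-c_0)N$. Run Algorithm 3.7 on $L$ and on $L^\perp$, with $\Omega=I+\mathcal K$, $\kappa=\sqrt N/(c\gamma)$ and $\varepsilon=N^{-2}$. The runs solve $O(\gamma^{-2}\log^5N)$ linear systems. With probability at least $1-O(\gamma)-o(1)$ as $d\to\infty$, one of them returns a positive definite matrix.*

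*Proof* The count follows from Theorem 3.8. Put $\varphi=\gamma/\sqrt N$ and consider the closed convex cone
$$\mathcal C=\{v+w:\ v\in\mathcal K,\ |w|\le\varphi\operatorname{tr}v/\sqrt d\}.$$
Since $\operatorname{tr}v\le\sqrt d\,|v|$, we have $0\le|P_{\mathcal C}g|-|P_{\mathcal K}g|\le4\varphi|g|$. So the squares of these two norms differ by $O(\gamma\sqrt N)$ in $L^2$. By (F2),
$$\mathbb EW_{\mathcal C}=N/2+O(\gamma\sqrt N),\qquad\operatorname{Var}W_{\mathcal C}\ge cN.$$

The events $L^\perp\cap\mathcal C=\{0\}$ and $L\cap\mathcal C=\{0\}$ are disjoint, by separation and the self-duality of $\mathcal K$. Since $n-N/2=-(m-N/2)$, facts (F1) and (F3) show that their probabilities sum to at least $1-O(\gamma)-o(1)$. By symmetry, it suffices to treat the first event. On it,
$$|P_Lv|\ge\varphi\operatorname{tr}v/\sqrt d\qquad(v\in\mathcal K). \tag{5.1}$$

Represent $L$ as the row space of an $n\times N$ Gaussian matrix $G$. The matrix deviation inequality [20, Theorem 9.1.1] states that
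$$\mathbb E\sup_{v\in B}\bigl||Gv|-\sqrt n\,|v|\bigr|=O\Bigl(\mathbb E\sup_{v\in B}|\langle g,v\rangle|\Bigr).$$
For the nuclear norm unit ball $B$, the right side is $O(\sqrt d)$, and the supremum on the left is 1-Lipschitz in $G$. Also $\|G\|_{\rm op}\le3\sqrt N$ with probability $1-o(1)$. Hence, with probability $1-o(1)$,
$$|v|=O\bigl(|P_Lv|+\operatorname{tr}v/\sqrt d\bigr)\qquad(v\in\mathcal K).$$
Together with (5.1), this gives $|v|\le\kappa|P_Lv|$ on $\mathcal K$.

It follows that, for every $w$, there is $x\in L$ with $|x|\le\kappa|w|$ and $x-w\in\mathcal K$. Otherwise, separation would give $v\in\mathcal K$ with $\kappa|w||P_Lv|<\langle v,w\rangle$, a contradiction. For $y\in L$, take $w=P_\Omega y-y$. Then $y+x\in\Omega\cap L$, so (1.2) holds on all of $L$ and $R\le\kappa\sqrt d$.

By Theorem 3.8, except with probability $N^{-2}$, the output is within $\varepsilon R<1$ of $I+\mathcal K$. It is therefore positive definite. □

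## 6 Concluding remarks

For a uniformly random subspace, averaged Newton steps solve the SFP to high accuracy with no smoothness assumption on the sets. The number of linear systems is polylogarithmic for error bound constants up to order $\sqrt N$. On regularized problems the error decreases superlinearly over the range of Theorem 4.2.

The results have three limitations. First, they count linear systems and do not claim a lower total arithmetic cost. Second, the superlinear estimate holds over a finite range of steps and is not an asymptotic statement at fixed $N$. Third, when both $C$ and $Q$ are arbitrary, the graph of $A$ must be uniformly distributed. Extending the theorems to two arbitrary sets and a matrix with independent Gaussian entries requires a further argument.

## References

1. Censor, Y., Elfving, T.: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms **8**, 221–239 (1994)
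2. Byrne, C.L.: Iterative oblique projection onto convex sets and the split feasibility problem. Inverse Probl. **18**, 441–453 (2002)
3. Necoara, I., Nesterov, Yu., Glineur, F.: Linear convergence of first order methods for non-strongly convex optimization. Math. Program. **175**, 69–107 (2019)
4. Qu, B., Wang, C., Xiu, N.: Analysis on Newton projection method for the split feasibility problem. Comput. Optim. Appl. **67**, 175–199 (2017)
5. Pang, C.H.J.: Set intersection problems: supporting hyperplanes and quadratic programming. arXiv:1212.6843
6. Charisopoulos, V., Davis, D.: A superlinearly convergent subgradient method for sharp semismooth problems. arXiv:2201.04611
7. Lee, C.-p., Wright, S.J.: Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions. arXiv:2602.10470
8. Nesterov, Yu., Nemirovskii, A.: Interior-Point Polynomial Algorithms in Convex Programming. SIAM, Philadelphia (1994)
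9. Dai, Y.-H., Diao, R., Liu, X.-W., Zhang, R.-J.: Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming. arXiv:2604.04376
10. Bolthausen, E.: An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Commun. Math. Phys. **325**, 333–366 (2014)
11. Berthier, R., Montanari, A., Nguyen, P.-M.: State evolution for approximate message passing with non-separable functions. arXiv:1708.03950
12. Rangan, S., Schniter, P., Fletcher, A.K.: Vector approximate message passing. IEEE Trans. Inf. Theory **65**, 6664–6684 (2019)
13. Celentano, M., Cheng, C., Pananjady, A., Verchand, K.A.: State evolution beyond first-order methods I: rigorous predictions and finite-sample guarantees. arXiv:2507.19611
14. Esparza, J., Kiefer, S., Luttenberger, M.: Computing the least fixed point of positive polynomial systems. SIAM J. Comput. **39**, 2282–2335 (2010)
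15. Azaïs, J.-M., Wschebor, M.: Level Sets and Extrema of Random Processes and Fields. Wiley, Hoboken (2009)
16. Spingarn, J.E.: Partial inverse of a monotone operator. Appl. Math. Optim. **10**, 247–265 (1983)
17. Amelunxen, D., Lotz, M., McCoy, M.B., Tropp, J.A.: Living on the edge: phase transitions in convex programs with random data. Inf. Inference **3**, 224–294 (2014)
18. McCoy, M.B., Tropp, J.A.: From Steiner formulas for cones to concentration of intrinsic volumes. Discrete Comput. Geom. **51**, 926–963 (2014)
19. Goldstein, L., Nourdin, I., Peccati, G.: Gaussian phase transitions and conic intrinsic volumes: Steining the Steiner formula. Ann. Appl. Probab. **27**, 1–47 (2017)
20. Vershynin, R.: High-Dimensional Probability. Cambridge University Press, Cambridge (2018)
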